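# Generic Divergence Theorems for Variable Metric Descent Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steepest descent with respect to a uniformly elliptic Riemannian metric on a Hilbert space. Suppose that a convex function with a locally Lipschitz gradient has a unique minimizer, but that its minimization problem is ill-posed. We prove that the trajectory stays away from the minimizer for an open dense set of pairs (initial point, metric), the metrics carrying the topology of uniform convergence on bounded sets. For solvable least squares problems with nonclosed range on a separable space, and a class of smooth compact perturbations of the flat metric, the $C^\infty$-generic trajectory is unbounded and clusters at every solution. Finally, the metrics which are Lipschitz with respect to a seminorm $\|Cx\|$ all yield local convergence, for all solvable least squares problems, if and only if $\sum s_n(C)/n<\infty$.

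*2020 Mathematics Subject Classification.* 37L99, 47B10, 47J35, 54E52, 90C25.

*Key words and phrases.* Convex function, descent method, generic property, ill-posed problem, Macaev ideal, variable metric.

## 1. Introduction

Aizicovici, Reich and Zaslavski proved that most continuous descent methods minimize a coercive convex function on a Banach space. They treated well-posed problems in [1] and removed the well-posedness assumption in [2], where "most" refers to pairs formed by an initial point and a vector field. The conclusion of [2] concerns only the values of the function; norm convergence of the trajectories is obtained in [3] under additional assumptions. Moreover, the good vector fields in [2] are produced by adding a drift $\gamma(\bar x-x)$ toward a minimizer $\bar x$, which in general leads outside the class of gradient methods. This leaves open whether, for an ill-posed problem, most gradient methods approach a solution. We study this question for steepest descent with respect to a variable metric, the setting of Sobolev gradients [12]. The answer turns out to be negative.

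For a constant metric, Bruck [8] proved weak convergence of the trajectories, and norm convergence when the function is even. Baillon [4] constructed a convex function for which norm convergence fails; see [5] for related examples. Particular examples of divergence are also known for the proximal method with relative errors [10] and for Hessian metrics which are singular at the boundary of a domain [6]. The general convergence theorems for variable metrics in [9, 14] assume that the metrics are monotone up to summable errors, or satisfy a similar summability condition. Our first theorem shows that no special function is needed for Baillon's phenomenon. It occurs for *every* smooth convex function whose minimizer is unique but whose minimization problem is ill-posed, and it occurs on an open dense set. Our other theorems concern least squares problems, for which every constant metric gives norm convergence.

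More precisely, let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, and let $f:H\to\mathbb R$ be a convex function subject to two conditions:

C(i) $f$ is differentiable and $\nabla f$ is locally Lipschitz;

C(ii) the set $S$ of minimizers of $f$ is nonempty.

The minimization problem is *well-posed* if $S=\{\bar x\}$ and every minimizing sequence converges to $\bar x$ in norm. We call $f$ a *least squares functional* if
$$f(x)=\tfrac12\|Kx-b\|^2,\tag{1.1}$$
where $K$ is a bounded linear operator from $H$ into a Hilbert space, and C(ii) holds.

We write $B(r)=\{x:\|x\|\le r\}$ and $(u\otimes v)x=\langle v,x\rangle u$. For $\kappa>1$, let $\mathcal M_\kappa$ be the set of locally Lipschitz mappings $M$ from $H$ into the bounded self-adjoint operators on $H$ such that
$$\kappa^{-1}I\le M(x)\le\kappa I,\qquad x\in H.$$
Put $\mathcal M=\bigcup_\kappa\mathcal M_\kappa$. The *trajectory* of a pair $(z,M)\in H\times\mathcal M$ is the solution of
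$$x'(t)=-M(x(t))\nabla f(x(t)),\qquad x(0)=z.\tag{1.2}$$
It is the curve of steepest descent for the Riemannian metric $\langle M(x)^{-1}\cdot,\cdot\rangle$. As in [2], the topology of uniform convergence on bounded sets is called the *weak topology* of $\mathcal M$.

We also need a complete space of smooth metrics. Call $M$ *finitely based* if it is of class $C^\infty$ and
$$M(x)=I+P(M(Px)-I)P,\qquad x\in H,$$
for some orthogonal projection $P$ of finite rank. The *strong topology* is that of uniform convergence, on bounded sets, of a mapping and of each of its derivatives. Let $\mathcal K_\kappa$ be the closure in this topology of the finitely based elements of $\mathcal M_\kappa$. With the strong topology, $\mathcal K_\kappa$ is completely metrizable. Its elements are compact perturbations of the identity. In the products $H\times\mathcal M$ and $H\times\mathcal K_\kappa$, the first factor always carries the norm topology.

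We state four theorems in Section 2, collect auxiliary facts in Section 3, and give the proofs in Sections 4–7.

## 2. The main results

The values of $f$ converge for every pair.

**Proposition 2.1.** *Each $(z,M)\in H\times\mathcal M$ has a unique trajectory $x\in C^1([0,\infty);H)$, and $f(x(t))$ decreases to $\min f$.*

For the trajectories themselves we have the following alternative.

**Theorem 2.1.** *Assume that $S=\{\bar x\}$.*

(a) *If the minimization problem is well-posed, then every trajectory converges to $\bar x$ in norm.*

(b) *If it is not well-posed, then there is a set $\mathcal G\subset H\times\mathcal M$, open and everywhere dense in the weak topology, such that the trajectory of each pair in $\mathcal G$ satisfies*
$$\inf_{t\ge0}\|x(t)-\bar x\|>0.\tag{2.1}$$
*Moreover, for each $z\ne\bar x$, $M\in\mathcal M$ and $\epsilon>0$, there is $\widetilde M\in\mathcal M$ with $\sup_x\|\widetilde M(x)-M(x)\|\le\epsilon$ such that the trajectory of $(z,\widetilde M)$ satisfies (2.1).*

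Taking $M=I$, we obtain a dynamical characterization of well-posedness among problems with a unique minimizer. Such a problem is well-posed if and only if, for some $z\ne\bar x$, steepest descent from $z$ converges in norm for all metrics uniformly close to the flat one.

For least squares functionals, a stronger kind of divergence is generic even in the $C^\infty$ topology.

**Theorem 2.2.** *Let $H$ be separable, let $f$ be a least squares functional, and let $\kappa>1$.*

(a) *If the range of $K$ is closed, then every trajectory converges in norm.*

(b) *If it is not closed, then there is a countable intersection $\mathcal F$ of subsets of $H\times\mathcal K_\kappa$, each open in the weak topology and dense in the strong topology, with the following property. The trajectory of each pair in $\mathcal F$ is unbounded, and the set of its norm cluster points as $t\to\infty$ is all of $S$.*

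Being unbounded, these trajectories do not even converge weakly.

We next determine how much compactness restores convergence. For a bounded linear operator $C$ on $H$, put
$$s_n(C)=\inf\{\|C-F\|:\operatorname{rank}F<n\},\qquad \omega(C)=\sum_{n=1}^\infty\frac{s_n(C)}n .$$
The operators with $\omega(C)<\infty$ are compact and form the Macaev ideal [11]. We consider metrics which satisfy
$$\|M(x)-M(y)\|\le\|C(x-y)\|,\qquad x,y\in H.\tag{2.2}$$

**Theorem 2.3.** *For each $\kappa>1$ there are $c,A>0$ such that the following holds. Let $f$ be a least squares functional, and let $M\in\mathcal M_\kappa$ satisfy (2.2) with $\omega(C)<\infty$.*

(a) *If $\omega(C)\operatorname{dist}(z,S)\le c$, then the trajectory of $(z,M)$ converges in norm to a minimizer, and $\|x(t)-z\|\le A\operatorname{dist}(z,S)$ for all $t\ge0$.*

(b) *Every weakly convergent trajectory converges in norm. In particular, if $K$ is injective, then every bounded trajectory converges in norm.*

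**Theorem 2.4.** *Let $\kappa>1$, and let $C$ be a bounded linear operator on $H$ with $\omega(C)=\infty$. Then there exist a least squares functional and a $C^\infty$ mapping $M\in\mathcal M_\kappa$ satisfying (2.2) for which unbounded trajectories start arbitrarily close to $S$.*

Theorem 2.3 covers every $C$ in a Schatten class. If $s_n(C)=(\log(n+1))^{-p}$, then local convergence holds for all least squares functionals and all metrics satisfying (2.2) exactly when $p>1$.

Two restrictions should be kept in mind. Theorem 2.1 asserts density for uniform approximation of the metric, and not of its derivatives. Theorem 2.2 concerns the class $\mathcal K_\kappa$; we do not prove its analog for the class of all smooth metrics.

## 3. Auxiliary results

*Proof of Proposition 2.1.* The vector field in (1.2) is locally Lipschitz, so there is a unique maximal solution. Set $g(t)=f(x(t))-\min f$. Since $M^2\le\kappa M$, we have $\|x'\|^2\le-\kappa g'$. Hence
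$$\|x(t)-x(s)\|^2\le\kappa g(0)|t-s|.$$
The solution therefore has a limit at any finite endpoint of its interval of existence, and so it is global.

Fix $\bar x\in S$. The last inequality gives $\|x(t)-\bar x\|^2\le A(1+t)$ for some $A>0$. By convexity, $g\le\|\nabla f(x)\|\,\|x-\bar x\|$. Thus $g'\le-g^2/(\kappa A(1+t))$, which forces $g(t)\to0$. ∎

The points of $S$ are equilibria. By uniqueness, a trajectory which starts outside $S$ never meets $S$, and $f$ is strictly decreasing along it.

The next statement is a version of [2, Lemma 4.5].

**Proposition 3.1.** *For each $T\ge0$, the point $x(T)$ depends continuously on $(z,M)\in H\times\mathcal M$ with the weak topology.*

*Proof.* Let $V=-M\nabla f$. Since $x([0,T])$ is compact, there are $r,L>0$ such that $\|V(y)-V(x(t))\|\le L\|y-x(t)\|$ and $\|\nabla f(y)\|\le L$ whenever $t\le T$ and $\|y-x(t)\|\le r$. Suppose that $\|\xi-z\|\le\delta$ and that $\|N-M\|\le\delta$ on this bounded tube. By Gronwall's inequality, the trajectory $y$ of $(\xi,N)$ satisfies $\|y(t)-x(t)\|\le\delta(1+LT)\exp(LT)$ as long as $t\le T$ and this distance has not exceeded $r$. For small $\delta$, the estimate therefore holds on all of $[0,T]$. ∎

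Theorems 2.2 and 2.4 rest on the fact that a small trajectory of a linear gradient flow can sweep out a large area. Converting area into displacement is the principle of Brockett's nonholonomic integrator [7]. The area is large because triangular truncation is unbounded [11]; this fact was used for relaxation methods by Oswald [13].

Let $e_1,\dots,e_N$ be orthonormal, and define $V$ on their span by $Ve_j=\sum_{i\le j}e_i$. Write its singular value decomposition as $V=\sum_{n=1}^N\sigma_n\,u_n\otimes v_n$. The coordinates of $u_n$ and $v_n$ in the basis $(e_i)$ can be taken to depend only on $N$ and $n$. Since $V^{-1}$ is the first difference matrix, the singular values are given by the classical formula
$$\sigma_n=\Big(2\sin\frac{(2n-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi n}.\tag{3.1}$$

**Proposition 3.2.** *Let $W\ge0$ be a bounded self-adjoint operator. Let $J_1,\dots,J_N\subset(0,\infty)$ be compact intervals with $\max J_{i+1}\le(2N)^{-1}\min J_i$, and let $e_i$ be a unit vector in the spectral subspace of $W$ for $J_i$. Given $d_1\ge\dots\ge d_N\ge0$, put*
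$$D=\sum_{n=1}^Nd_n\,u_n\otimes v_n,\qquad w=N^{-1/2}\sum_{i=1}^Ne_i,\qquad w(t)=\exp(-tW)w.$$
*Then*
$$\int_0^\infty\langle Dw(t),Ww(t)\rangle\,dt\ge\frac1\pi\sum_{n=1}^N\frac{d_n}n-d_1.$$

*Proof.* Let $m_i$ be the spectral measure of $e_i$, and put $\varphi_i(t)=\int\exp(-t\lambda)\,dm_i(\lambda)$. The intervals are disjoint, so $\langle w(t),e_i\rangle=N^{-1/2}\varphi_i(t)$. The integral thus equals $N^{-1}\sum_{i,j}p_{ij}\langle De_j,e_i\rangle$, where
$$p_{ij}=-\int_0^\infty\varphi_i'\varphi_j\,dt=\iint\frac{\lambda}{\lambda+\lambda'}\,dm_i(\lambda)\,dm_j(\lambda').$$
By symmetry, $p_{ii}=1/2$. For $i\ne j$, the number $p_{ij}$ differs from $\langle Ve_j,e_i\rangle$ by at most $(2N)^{-1}$. Hence the integral differs from $N^{-1}\operatorname{tr}(V^*D)=N^{-1}\sum\sigma_nd_n$ by at most $\|D\|=d_1$. Now apply (3.1). ∎

Finally, we fix a bounded $C^\infty$ mapping $\Pi:H\to H$, with all derivatives bounded, such that $\Pi(y)=y$ on $B(1)$. One may take $\Pi(y)=\chi(\|y\|^2)y$ for a smooth cutoff function $\chi$.

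## 4. Proof of Theorem 2.1

Part (a) follows from Proposition 2.1. Part (b) will be deduced from the following lemma.

**Lemma 4.1.** *Assume that $S=\{\bar x\}$ and that the problem is not well-posed. Let $z\ne\bar x$, $M\in\mathcal M$ and $\epsilon>0$, and suppose that the trajectory of $(z,M)$ violates (2.1). Then there is $\widetilde M\in\mathcal M$ with $\sup_x\|\widetilde M(x)-M(x)\|\le\epsilon$ such that (2.1) holds for all pairs in a weak neighborhood of $(z,\widetilde M)$.*

The idea is as follows. Steepest descent never increases the distance to a point where $f$ is smaller. A slight tilt of the descent direction toward such a point therefore decreases that distance in proportion to the length traveled. We let the point move slowly through an almost orthonormal minimizing sequence. Uniqueness of the minimizer forces the trajectory to travel far enough to compensate for this motion.

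*Proof.* **Step 1: normalization.** We may assume that $\bar x=0$ and $f(0)=0$. Passing to the inner product $\langle M(0)^{-1}\cdot,\cdot\rangle$ replaces $\nabla f$ by $M(0)\nabla f$ and each $N\in\mathcal M$ by $N(\cdot)M(0)^{-1}$. It preserves trajectories and changes distances by bounded factors. So we may also assume that $M(0)=I$.

Fix $\delta\in(0,1/100)$ with $18\delta\le\epsilon$, and set
$$r=\delta/48,\qquad a=r^2/25,\qquad h=a^2/2,\qquad L=a/h,\qquad\tau=a^3.\tag{4.1}$$
There is a minimizing sequence which is bounded away from $0$. By convexity, the infimum of $f$ on every sufficiently small sphere about $0$ is zero. Replace $f$, $M$, $z$ by $\rho^{-2}f(\rho\,\cdot)$, $M(\rho\,\cdot)$, $z/\rho$, which merely rescales the trajectories. For small $\rho>0$ we obtain
$$\|z\|>1,\qquad\|M(x)-I\|\le\delta/8\ \text{ on }B(4),\qquad\inf_{\|e\|=1}f(Le)=0.\tag{4.2}$$
Since $f$ is weakly lower semicontinuous, bounded minimizing sequences converge weakly to $0$. Hence the following property holds:

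(P) For each $v\in H$ there is $c>0$ such that $|\langle x,v\rangle|\le\tau$ whenever $x\in B(4)$ and $f(x)\le c$.

**Step 2: the moving point.** At some time $T$, the trajectory of $(z,M)$ is at a point $rv$ with $\|v\|=1$. Put $c_*=f(rv)>0$. By (P), there is $c_0\in(0,c_*/2)$ such that
$$|\langle x,v\rangle|\le\tau\quad\text{if }x\in B(4),\ f(x)\le c_0.\tag{4.3}$$
Put $c_1=c_0/2$. Using (4.2) and (P) alternately, choose unit vectors $e_j$ and numbers $c_{j+2}\in(0,c_{j+1}/2]$, $j=0,1,\dots$, such that
$$f(Le_j)\le c_{j+1},\qquad|\langle x,e_j\rangle|\le\tau\quad\text{if }x\in B(4),\ f(x)\le c_{j+2}.\tag{4.4}$$
For $i>j$ we have $f(e_i)\le f(Le_i)\le c_{j+2}$, so $|\langle e_i,e_j\rangle|\le\tau$. Define
$$Y(s)=a\int_s^\infty\exp(-h(p-s))\,e_{\lfloor p\rfloor}\,dp,\qquad s\ge0.$$
This curve is Lipschitz, and at noninteger $s$,
$$Y'(s)=hY(s)-ae_{\lfloor s\rfloor}.\tag{4.5}$$

Write $Y(s)=\sum_j\alpha_je_j$, where $\alpha_j$ is the integral of $a\exp(-h(p-s))$ over $[j,j+1]\cap[s,\infty)$. Then $\sum\alpha_j=L$. By monotonicity of the exponential and the Cauchy–Schwarz inequality,
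$$\exp(-4h)=a^2\int_2^\infty\exp(-2hp)\,dp\le\sum_j\alpha_j^2\le a^2\int_0^\infty\exp(-2hp)\,dp=1.$$
The mixed terms in $\|Y(s)\|^2$ contribute at most $\tau L^2=4a$ in absolute value. Therefore
$$3/4\le\|Y(s)\|^2\le5/4.\tag{4.6}$$

Let $\phi:(0,\infty)\to[0,\infty)$ vanish on $[c_0,\infty)$, satisfy $\phi(c_k)=k$, and be affine on each $[c_{k+1},c_k]$. For $x\ne0$ put $Y_x=Y(\phi(f(x)))$. If $k\le\phi(f(x))<k+1$, then $f(x)>c_{k+1}$, while $Y_x$ lies in the closed convex hull of $\{Le_j:j\ge k\}$. Thus $f(Y_x)\le c_{k+1}<f(x)$. With $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$, convexity gives
$$\langle\nu(x),x-Y_x\rangle\ge0,\qquad x\ne0.\tag{4.7}$$

**Step 3: the new metric.** Choose $r_1\in(0,r^2/8)$ such that $f<c_0$ on $B(r_1)$. Take a locally Lipschitz function $\theta:H\to[0,1]$, a product of cutoff functions of $f(x)$ and $\|x\|$, such that

- $\theta(x)=1$ if $f(x)\le(1-\tau)c_*$ and $r_1\le\|x\|\le3$;
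- $\theta(x)=0$ if $f(x)\ge c_*$, or $\|x\|\le r_1/2$, or $\|x\|\ge4$.

Set $w(x)=\delta\theta(x)(x-Y_x)$ and
$$\widetilde M=M+w\otimes\nu+\nu\otimes w-\langle w,\nu\rangle\,\nu\otimes\nu,$$
with $\widetilde M(0)=M(0)$. The added term vanishes near $0$ and outside $B(4)$, and is locally Lipschitz. Its norm is at most $3\|w\|\le18\delta$. Hence $\widetilde M\in\mathcal M$ and $\sup\|\widetilde M-M\|\le\epsilon$. Also, $\widetilde M\nu=M\nu+w$.

The trajectories of $(z,M)$ and $(z,\widetilde M)$ agree on $[0,T]$. By Proposition 3.1, there is a weak neighborhood of $(z,\widetilde M)$ in which every pair $(\xi,N)$ and its trajectory $x$ satisfy
$$\|N-\widetilde M\|\le\delta/8\ \text{ on }B(4),\qquad\|x(T)-rv\|\le\tau,\qquad|f(x(T))-c_*|<\tau c_*.$$
Fix such a pair. Whenever $x(t)\in B(4)$,
$$x'=-\|\nabla f(x)\|\,(\nu(x)+w(x)+\zeta),\qquad\|\zeta\|\le\delta/4.\tag{4.8}$$
In particular, $\|x'\|\le2\|\nabla f(x)\|$ and $(f\circ x)'\le-\frac12\|\nabla f(x)\|^2$.

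Put $s(t)=\phi(f(x(t)))$, abbreviate $Y=Y(s(t))$, and consider
$$\Psi(t)=\|x(t)\|^2-2\langle x(t),Y\rangle=\|x(t)-Y\|^2-\|Y\|^2.$$
Suppose that $|\Psi(t)|\le1/2$. Then (4.6) gives $\|x(t)\|<3$ and $R:=\|x(t)-Y\|\ge1/2$. If also $\theta(x(t))=1$, then by (4.7) and (4.8),
$$2\langle x-Y,x'\rangle\le\|\nabla f(x)\|\Big(-2\delta R^2+\frac{\delta R}2\Big)\le-\frac\delta8\|x'\|.$$
Using (4.5), we conclude that for almost every such $t$,
$$\Psi'\le-\frac\delta8\|x'\|+\big(2a\langle x,e_{\lfloor s\rfloor}\rangle-2h\langle x,Y\rangle\big)s'.\tag{4.9}$$

**Step 4: $\Psi$ becomes negative.** Define $T<T_1<T_2$ by $f(x(T_1))=(1-\tau)c_*$ and $f(x(T_2))=c_0$. In $B(4)$ we have $f\le4\|\nabla f\|$, and hence $-(\log f(x))'\ge\|x'\|/16$. It follows that on $[T,T_1]$ the trajectory remains in $B(4)$ and has length at most $16\log\frac{1+\tau}{1-\tau}\le40\tau$. Thus $\|x(T_1)-rv\|\le41\tau$. By (4.3), $|\langle Y(0),v\rangle|\le\tau$. Consequently,
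$$\Psi(T_1)\le r^2+200\tau\le2r^2.$$

On $[T_1,T_2]$ we have $s=0$ and $\|x\|>r_1$. So (4.9) gives $\Psi'\le-\frac\delta8\|x'\|$ whenever $|\Psi|\le1/2$. It follows that $\Psi\le2r^2$ and $x\in B(3)$ on this interval, and that
$$\Psi(T_2)\le\max\{-1/2,\ 2r^2-\delta\ell/8\},$$
where $\ell$ is the length of the trajectory on $[T_1,T_2]$. By (4.3),
$$\ell\ge\langle x(T_1)-x(T_2),v\rangle\ge r-42\tau\ge r/2.$$
Since $\delta=48r$, we obtain $\Psi(T_2)\le-r^2$.

**Step 5: $\Psi$ stays negative.** We claim that $\Psi<-r^2/2$ on $[T_2,\infty)$. Otherwise there are $T_2\le t_1<t_2$ such that $\Psi(t_1)=-r^2$, $\Psi(t_2)=-r^2/2$, and $\Psi$ lies between these two values on $[t_1,t_2]$. On this interval $2\langle x,Y\rangle\ge r^2/2$, so $\|x\|\ge r^2/8$ and $\theta(x)=1$. Since $2a\tau\le hr^2/2$, inequality (4.9) yields
$$\Psi'\le-\frac\delta8\|x'\|+2a\big(|\langle x,e_{\lfloor s\rfloor}\rangle|-\tau\big)s'.\tag{4.10}$$

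Let $\ell_k$ be the length of the part of the trajectory on which $t\in[t_1,t_2]$ and $k\le s(t)<k+1$. Suppose that this part is nonempty and that $k+2\le s(t_2)$. By (4.4), $|\langle x,e_k\rangle|\le\tau$ at the moment when $s=k+2$. Therefore, throughout this part,
$$|\langle x(t),e_k\rangle|-\tau\le\ell_k+\ell_{k+1}.$$
There are at most two other nonempty parts, and on them we use $|\langle x,e_k\rangle|\le3$. The function $s$ increases by at most $1$ on each part. Integrating (4.10), we get
$$\frac{r^2}2\le\Big(-\frac\delta8+4a\Big)\sum_k\ell_k+12a\le12a,$$
which contradicts (4.1). This proves the claim.

By the claim and (4.6), $\|x(t)\|\ge r^2/8$ for $t\ge T_2$. For $t\le T_2$ we have $f(x(t))\ge c_0$, so $\|x(t)\|>r_1$. Lemma 4.1 is proved. ∎

*Completion of the proof of Theorem 2.1.* Let $\mathcal G$ be the interior, in the weak topology, of the set of pairs satisfying (2.1). Let $\mathcal U$ be a nonempty weakly open set. Shrinking it, we may assume that $z\ne\bar x$ for all $(z,M)\in\mathcal U$. If every pair in $\mathcal U$ satisfies (2.1), then $\mathcal U\subset\mathcal G$. If some pair does not, then $\mathcal U$ meets $\mathcal G$ by Lemma 4.1. Thus $\mathcal G$ is dense.

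For the last assertion, take $\widetilde M=M$ if $(z,M)$ satisfies (2.1), and apply Lemma 4.1 otherwise. ∎

## 5. Proof of Theorem 2.2

The class $\mathcal K_\kappa$ is invariant under translations of $H$. We may therefore assume that $f(x)=\frac12\|Kx\|^2$ up to a constant. Then $\nabla f(x)=Wx$, where $W=K^*K$, and $S=\ker W$.

For $\mu>0$, let $H_\mu$ be the spectral subspace of $W$ for $\{0\}\cup[\mu,\infty)$, and let $R_\mu$ be the orthogonal projection onto it. Then
$$\|Wy\|^2\ge\mu\|Ky\|^2,\qquad y\in H_\mu.\tag{5.1}$$
If the range of $K$ is closed, then $H=H_\mu$ for some $\mu$. By (5.1), $\|Kx(t)\|$ decays exponentially, and hence so does $\|x'(t)\|$. This proves (a).

Assume from now on that the range is not closed. Then the spectral subspace of $W$ for $(0,\lambda)$ is nonzero for every $\lambda>0$.

Call $(z,M)$ *simple* if there are $\mu>0$ and $\kappa'<\kappa$ such that $z\in H_\mu$, $M\in\mathcal M_{\kappa'}$, and $M$ is finitely based with a projection whose range lies in $H_\mu$.

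**Lemma 5.1.** *Simple pairs are dense in $H\times\mathcal K_\kappa$ with the strong topology.*

*Proof.* Let $M\in\mathcal M_\kappa$ be finitely based with projection $P$. For $\mu\in(0,1)$, the pair
$$\big(R_\mu z,\ I+(1-\mu)R_\mu(M(R_\mu\,\cdot)-I)R_\mu\big)$$
is simple; the relevant projection is the one onto $R_\mu PH$. As $\mu\to0$, we have $R_\mu z\to z$ and $\|PR_\mu-P\|\to0$. Hence these pairs tend to $(z,M)$. ∎

Fix a simple pair $(z,M)$ and a corresponding $\mu$. For $x=x_0+x_1$ with $x_0\in H_\mu$ and $x_1\in H_\mu^\perp$,
$$M(x)Wx=M(x_0)Wx_0+Wx_1,\qquad M(x_0)Wx_0\in H_\mu.\tag{5.2}$$

Let $\epsilon\in(0,1)$. Apply Proposition 3.2 with all $d_n=1$, with $N$ large, and with intervals contained in $(0,\mu)$. Let $Q$ be the orthogonal projection onto the span of the $e_i$. After multiplying $w$ and $D$ by suitable scalars, we have $D=QDQ$ and
$$\|w\|\le\epsilon,\quad\|D\|\le\epsilon,\quad\int_0^\infty\alpha(t)\,dt=1,\quad\text{where }\alpha(t)=\langle Dw(t),Ww(t)\rangle.\tag{5.3}$$
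For $u\in H$ define the finitely based mapping
$$M_u(x)=M(x)-u\otimes D\Pi(Qx)-D\Pi(Qx)\otimes u.$$
The difference $M_u-M$ and each of its derivatives are $O(\epsilon\|u\|)$ on $H$, with constants independent of $Q$. Thus, uniformly for $u$ in a bounded set, $M_u\in\mathcal K_\kappa$ for small $\epsilon$, and $(z+w,M_u)\to(z,M)$ strongly as $\epsilon\to0$. The trajectory of $(z+w,M_u)$ solves
$$x'=-M(x)Wx+\langle D\Pi(Qx),Wx\rangle u+\langle u,Wx\rangle D\Pi(Qx).\tag{5.4}$$

**Lemma 5.2.** *Let $q\in S$ and $n\ge1$. Every strong neighborhood of $(z,M)$ contains a pair whose trajectory converges to a point at distance less than $1/n$ from $q$.*

*Proof.* Let $u\in\ker W$. By (5.2) and (5.4), the trajectory of $(z+w,M_u)$ is $y(t)+w(t)$, where $y(t)\in H_\mu$ and
$$y'=-M(y)Wy+\alpha(t)u,\qquad y(0)=z.$$
Since $Ku=0$, inequality (5.1) gives $\|Ky(t)\|\le\|Kz\|\exp(-\mu t/\kappa)$, independently of $\epsilon$. Also $w(t)\to0$. So the trajectory converges to
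$$z-\int_0^\infty M(y)Wy\,dt+u.\tag{5.5}$$
The same estimate shows that the trajectory of $(z,M)$ converges to some $p\in S$.

Take $u=q-p$. Since $|\alpha|\le\epsilon^3\|W\|$, Gronwall's inequality shows that $y$ tends to the trajectory of $(z,M)$ on compact intervals as $\epsilon\to0$. By dominated convergence, (5.5) tends to $p+u=q$. ∎

**Lemma 5.3.** *Let $n\ge1$. Every strong neighborhood of $(z,M)$ contains a pair whose trajectory leaves $B(n)$.*

*Proof.* Fix $\epsilon$ so small that $(z+w,M_u)$ belongs to the neighborhood whenever $\|u\|=2n+2$. This fixes $Q$, $D$ and $w$. Put $\beta(t)=\int_0^t\alpha$, and choose $T$ with $\beta(T)\ge1/2$.

For $0<\lambda<\min J_N$, take $u$ of norm $2n+2$ in the spectral subspace of $W$ for $(0,\lambda)$. The component $x_1$ of the trajectory in $H_\mu^\perp$ then solves (5.4) with $I$ in place of $M$, and $x_1(0)=w$. The curve
$$\tilde x_1(t)=w(t)+\beta(t)u$$
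has the same initial value. It satisfies the same equation up to an error of norm
$$|\beta(t)|\,\big\|Wu-\langle u,Wu\rangle Dw(t)\big\|=O(\lambda).$$
The right-hand side of that equation is Lipschitz on bounded sets, with constants independent of $\lambda$. By Gronwall's inequality, $\|x_1(T)-\tilde x_1(T)\|<1$ for small $\lambda$. Since $u\perp w(T)$, we have $\|\tilde x_1(T)\|\ge n+1$. Hence $\|x(T)\|\ge\|x_1(T)\|>n$. ∎

*Completion of the proof of Theorem 2.2.* Let $S_0$ be a countable dense subset of $S$. For $n\ge1$ and $q\in S_0$, consider the following subsets of $H\times\mathcal K_\kappa$:
$$\mathcal U_n=\{(z,M):\|x(t)\|>n\text{ for some }t\},$$
$$\mathcal U_{n,q}=\{(z,M):\|x(t)-q\|<1/n\text{ for some }t>n\}.$$
They are weakly open by Proposition 3.1 and strongly dense by Lemmata 5.1–5.3. Let $\mathcal F$ be the intersection of all of them. The trajectory of a pair in $\mathcal F$ is unbounded. Its set of cluster points is closed and contains $S_0$, and it is contained in $S$ by Proposition 2.1. Hence it equals $S$. ∎

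## 6. Proof of Theorem 2.3

In this section, $\lesssim$ denotes inequality up to a factor depending only on $\kappa$. Write $\omega=\omega(C)$ and $s_n=s_n(C)$, and note that $\|C\|\le\omega$. We may assume that $z\notin S$, and that $\omega>0$, since $C=0$ can be replaced by an arbitrarily small operator of rank one.

Translate so that $0$ is the point of $S$ nearest to $z$. Then $d:=\operatorname{dist}(z,S)=\|z\|$. With $W=K^*K$ and $G(x)=M(x)^{-1}$, we have
$$G(x)x'=-Wx,\qquad\|G(x)-G(y)\|\le\kappa^2\|C(x-y)\|.\tag{6.1}$$

We first replace the trajectory by a polygonal curve. We then show that the increments of this curve behave like orthogonal vectors, which makes it possible to estimate the energy integral.

Define $t_k$ by $\|Kx(t_k)\|=2^{-k}\|Kz\|$, $k\ge0$. Put $x_k=x(t_k)$, $\Delta_k=x_{k+1}-x_k$ and
$$m_k=\int_{t_k}^{t_{k+1}}\|Kx\|^2dt,\qquad\ell_k=\int_{t_k}^{t_{k+1}}\|x'\|\,dt,\qquad g_k=\int_{t_k}^{t_{k+1}}Wx\,dt,$$
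$$\gamma_k=\max_{t_k\le t\le t_{k+1}}\|C(x(t)-x_k)\|\le\omega\ell_k.$$

**Lemma 6.1.** *We have $\ell_k^2\lesssim m_k\lesssim\|x_k\|^2$, and $|\langle g_k,\Delta_j\rangle|\le3\cdot2^{k-j}m_k$ for $j\ge k$.*

*Proof.* Since $\|x'\|^2\le-\frac\kappa2(\|Kx\|^2)'$, the Cauchy–Schwarz inequality gives
$$\ell_k^2\lesssim(t_{k+1}-t_k)\|Kx_k\|^2\le4m_k.$$
From $\|Kx\|^2\le\|Wx\|\,\|x\|$ we obtain
$$-(\log\|Kx\|)'\ge\frac{\|Wx\|}{\kappa\|x\|}\ge\max\Big\{\frac{\|x'\|}{\kappa^2\|x\|},\ \frac{\|Kx\|^2}{\kappa\|x\|^2}\Big\}.$$
The integral of the left-hand side over $[t_k,t_{k+1}]$ is $\log2$. The first lower bound thus gives $\|x(t)\|\lesssim\|x_k\|$ on this interval, and the second then gives $m_k\lesssim\|x_k\|^2$.

Finally, $\|K\Delta_j\|\le3\cdot2^{k-j}\|Kx(t)\|$ for $t\in[t_k,t_{k+1}]$, and $\langle g_k,\Delta_j\rangle=\int_{t_k}^{t_{k+1}}\langle Kx,K\Delta_j\rangle\,dt$. ∎

Set $\mu_j=\sum_{k\le j}2^{k-j}m_k$ and $\Lambda_n=\sum_{j<n}\mu_j$. Then
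$$m_j\le\mu_j,\qquad\Lambda_n\le2\sum_{k<n}m_k.\tag{6.2}$$
Let $X:[0,\Lambda_\infty)\to H$ satisfy $X(\Lambda_k)=x_k$ and be affine between these points. Put $\Gamma(s)=G(X(s))$. For $s\in(\Lambda_k,\Lambda_{k+1})$, equation (6.1) gives
$$\Gamma(s)\Delta_k+g_k=\int_{t_k}^{t_{k+1}}\big(\Gamma(s)-G(x(t))\big)x'(t)\,dt.$$
The norm of the right-hand side is $\lesssim\gamma_k\ell_k\lesssim\omega\mu_k$. Hence, on this interval,
$$X'(s)=\Delta_k/\mu_k,\qquad\Gamma(s)X'(s)=-g_k/\mu_k+\zeta(s),\qquad\|\zeta(s)\|\lesssim\omega.\tag{6.3}$$

Let $J=[J^-,J^+]$ be a compact subinterval of $[0,\Lambda_\infty)$. Denote by $\beta(J)$ the norm of the operator
$$T_J:L^2(J)\to H,\qquad T_J\varphi=\int_J\varphi X'\,ds.$$
Since $X'$ is locally bounded, $\beta(J)$ is finite, depends continuously on $J^+$, and tends to $0$ as $J^+\to J^-$. It also increases with $J$. Let $\mathcal D_p(J)$ be the partition of $J$ into $2^p$ equal intervals, and put
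$$\rho_p(J)=\Big(\sum_{I\in\mathcal D_p(J)}\|C(X(I^+)-X(I^-))\|^2\Big)^{1/2},\qquad\rho(J)=\sum_{p\ge0}\rho_p(J).$$
The next two lemmata use successive refinement of partitions, as in Young's theory of integration [15].

**Lemma 6.2.** *There are numbers $b_p$, depending only on $C$, such that*
$$\rho_p(J)\le b_p\,\beta(J)|J|^{1/2},\qquad\sum_pb_p\lesssim\omega.\tag{6.4}$$
*Moreover, for $\varphi\in L^2(J)$,*
$$\Big\|\int_J\varphi\,(\Gamma-\Gamma(J^-))X'\,ds\Big\|\lesssim\rho(J)\beta(J)\|\varphi\|_{L^2(J)},\tag{6.5}$$
$$\Big|\int_J\langle(\Gamma-\Gamma(J^-))X',X\rangle\,ds\Big|\lesssim\rho(J)\beta(J)|J|^{1/2}\max_J\|X\|.\tag{6.6}$$

*Proof.* The functions $|I|^{-1/2}1_I$, $I\in\mathcal D_p(J)$, are orthonormal. The restriction of $CT_J$ to their span has singular values at most $\beta(J)s_n$, $n\le2^p$. Computing its Hilbert–Schmidt norm, we obtain the first inequality in (6.4) with
$$b_p=\Big(2^{-p}\sum_{n\le2^p}s_n^2\Big)^{1/2}\le\sum_{i=0}^p2^{(i-p)/2}s_{2^i}.$$
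Consequently $\sum b_p\lesssim\sum_is_{2^i}\lesssim\omega$.

Let $\Gamma_p$ be the step function equal to $\Gamma(I^-)$ on each $I\in\mathcal D_p(J)$. Then $\Gamma_0=\Gamma(J^-)$, and $\Gamma_p\to\Gamma$ uniformly. On $I\in\mathcal D_p(J)$, $p\ge1$, the difference $\Gamma_p-\Gamma_{p-1}$ is a constant self-adjoint operator $B_I$. It is zero if $I$ is the left half of its parent interval, and otherwise it is the increment of $\Gamma$ over that left half. Thus
$$\sum_{I\in\mathcal D_p(J)}\|B_I\|^2\lesssim\rho_p(J)^2.$$
We also have $\|\int_I\varphi B_IX'\|\le\|B_I\|\beta(J)\|\varphi\|_{L^2(I)}$ and
$$\Big|\int_I\langle B_IX',X\rangle\Big|=\tfrac12\big|\langle B_I(X(I^+)-X(I^-)),X(I^+)+X(I^-)\rangle\big|\le\|B_I\|\beta(J)|I|^{1/2}\max_J\|X\|.$$
Sum over $I\in\mathcal D_p(J)$ by the Cauchy–Schwarz inequality, and then over $p$. This gives (6.5) and (6.6). ∎

**Lemma 6.3.** *There is $c_0>0$, depending only on $\kappa$, such that $\beta(J)\lesssim1$ whenever $\omega|J|^{1/2}\le c_0$.*

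*Proof.* Put $\beta=\beta(J)$ and $\epsilon=\omega|J|^{1/2}$, and let $\|\varphi\|_{L^2(J)}=1$. For a subinterval $I$ of $J$, define
$$Z_I=\int_I\varphi X'\,ds,\qquad U(I)=\iint_{s,s'\in I,\ s<s'}\varphi(s)\varphi(s')\langle\Gamma(s)X'(s),X'(s')\rangle\,ds\,ds',$$
$$F(I)=\langle\Gamma(I^-)Z_I,Z_I\rangle-2U(I).$$
If $I_1$ and $I_2$ are the left and right halves of $I$, then
$$F(I)-F(I_1)-F(I_2)=\langle(\Gamma(I_1^-)-\Gamma(I_2^-))Z_{I_2},Z_{I_2}\rangle-2\Big\langle\int_{I_1}\varphi\,(\Gamma-\Gamma(I_1^-))X'\,ds,\ Z_{I_2}\Big\rangle.$$
By (6.1), (6.4) and (6.5), the absolute value of this expression is $\lesssim\omega\beta^3|I|^{1/2}\|\varphi\|^2_{L^2(I)}$. The sum of these bounds over $I\in\mathcal D_p(J)$ is $\epsilon\beta^32^{-p/2}$. In addition,
$$\sum_{I\in\mathcal D_p(J)}|F(I)|\lesssim2^{-p}|J|\sup_J\|X'\|^2\to0\qquad(p\to\infty).$$
Summing over $p$, we conclude that $|F(J)|\lesssim\epsilon\beta^3$.

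To estimate $U(J)$, substitute (6.3). Integrating first in $s'$, we see that the term containing $\zeta$ is at most $\beta\int_J|\varphi|\,\|\zeta\|\lesssim\epsilon\beta$. For the other term, extend $\varphi$ by zero and put $a_k=\mu_k^{-1}\int_{\Lambda_k}^{\Lambda_{k+1}}|\varphi|$, so that $\sum\mu_ka_k^2\le1$. By Lemma 6.1 and the definition of $\mu_j$, this term is at most
$$\sum_{k\le j}a_ka_j|\langle g_k,\Delta_j\rangle|\lesssim\sum_{k\le j}(a_k^2+a_j^2)2^{k-j}m_k\le2\sum_km_ka_k^2+\sum_j\mu_ja_j^2\le3.$$

Since $\|Z_J\|^2\le\kappa(F(J)+2U(J))$, taking the supremum over $\varphi$ gives
$$\beta^2\le A_0(1+\epsilon\beta+\epsilon\beta^3),$$
where $A_0$ depends only on $\kappa$. Put $\beta_0=2A_0^{1/2}$ and $c_0=(\beta_0+\beta_0^3)^{-1}$. The last inequality excludes the value $\beta=\beta_0$ for every interval with $\epsilon\le c_0$. By continuity in $J^+$, we have $\beta(J)<\beta_0$ for all such intervals. ∎

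In particular,
$$\|X(s)-X(s')\|\lesssim|s-s'|^{1/2}\quad\text{if }\omega|s-s'|^{1/2}\le c_0.\tag{6.7}$$
If $\Lambda_\infty<\infty$, then $(x_k)$ is a Cauchy sequence by (6.7), and $\ell_k\to0$. In that case the trajectory converges in norm, and its limit is a minimizer by Proposition 2.1. It remains to bound $\Lambda_n$.

**Lemma 6.4.** *Let $0\le G_*\le\kappa I$ be self-adjoint, and let $R_n=\max_{t\le t_n}\|x(t)\|$. Then*
$$\Lambda_n\lesssim d^2+\Big|\int_0^{\Lambda_n}\langle(\Gamma-G_*)X',X\rangle\,ds\Big|+R_n\sum_{k<n}\gamma_k\ell_k.\tag{6.8}$$

*Proof.* By (6.1), $\|Kx\|^2=-\langle G(x)x',x\rangle$. Hence
$$\sum_{k<n}m_k=\tfrac12\langle G_*z,z\rangle-\tfrac12\langle G_*x_n,x_n\rangle-\int_0^{t_n}\langle(G(x)-G_*)x',x\rangle\,dt.$$
Compare the part of this integral over $[t_k,t_{k+1}]$ with the corresponding integral along the segment from $x_k$ to $x_{k+1}$. If $G$ is replaced by the constant $G(x_k)$, the two integrals coincide, because they then depend only on the endpoints. The replacement changes each of them by $\lesssim R_n\gamma_k\ell_k$. Now use (6.2). ∎

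*Completion of the proof of Theorem 2.3.* (a) Take $G_*=\Gamma(0)$. Suppose that $\omega\Lambda_n^{1/2}\le c_0$. Then $R_n\lesssim d+\Lambda_n^{1/2}$ by (6.7) and Lemma 6.1. Also $\sum_{k<n}\gamma_k\ell_k\lesssim\omega\Lambda_n$. Lemmata 6.2–6.4 therefore give
$$\Lambda_n\le A_1d^2+A_1\omega\,(d+\Lambda_n^{1/2})\Lambda_n,\tag{6.9}$$
with $A_1$ depending only on $\kappa$.

Let $\omega d\le c$, where $c$ is small in terms of $\kappa$. We show by induction that $\Lambda_n\le2A_1d^2$. This is clear for $n=0$. If it holds for $n$, then $\|x_n\|\lesssim d$ by (6.7), and so $m_n\lesssim d^2$ by Lemma 6.1. Since $\mu_n\le m_n+\Lambda_n$, we get $\Lambda_{n+1}\lesssim d^2$. For small $c$, independent of $n$, this implies
$$\omega\Lambda_{n+1}^{1/2}\le c_0,\qquad A_1\omega\,(d+\Lambda_{n+1}^{1/2})\le1/2.$$
Then (6.9) gives $\Lambda_{n+1}\le2A_1d^2$. Thus $\Lambda_\infty<\infty$ and $R_n\lesssim d$ for all $n$, which proves (a).

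(b) Suppose that $x(t)$ converges weakly to $x_*$. Then the trajectory is bounded and, since $C$ is compact, $Cx(t)\to Cx_*$. Hence $G(x(t))\to G_*:=G(x_*)$ in operator norm. Assume that $\Lambda_\infty=\infty$. We show that the last two terms in (6.8) are $o(\Lambda_n)$, which is a contradiction.

Divide $[0,\infty)$ into consecutive intervals $J_i$ of length $(c_0/\omega)^2$. Since $CX(s)\to Cx_*$, we have $\rho_p(J_i)\to0$ as $i\to\infty$ for each $p$. By (6.4), Lemma 6.3 and dominated convergence, $\rho(J_i)\to0$. Also $\Gamma(J_i^-)\to G_*$. It follows from (6.6) that
$$\int_{J_i}\langle(\Gamma-G_*)X',X\rangle\,ds\to0.$$
The same estimates bound the integrals over subintervals of $J_i$, uniformly in $i$. Thus the integral in (6.8) is $o(\Lambda_n)$.

Next, the subspace $E=\operatorname{ran}K^*+G_*\ker K$ is dense in $H$. Indeed, a vector $y$ orthogonal to $E$ lies in $\ker K$ and satisfies $\langle G_*y,y\rangle=0$. Let $v=K^*\psi+G_*y\in E$, with $y\in\ker K$. By (6.1), $\langle G(x)x',y\rangle=0$. So, for $t\in[t_k,t_{k+1}]$,
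$$|\langle x(t)-x_k,v\rangle|\le2^{1-k}\|Kz\|\,\|\psi\|+\ell_k\|y\|\sup_{t'\ge t_k}\|G(x(t'))-G_*\|.$$
The operator $C$ is a norm limit of finite sums of operators $u\otimes v$ with $v\in E$. Hence for each $\epsilon>0$ there is $A_\epsilon$ such that $\gamma_k\le\epsilon\ell_k+A_\epsilon2^{-k}$ for all large $k$. For such $k$,
$$\gamma_k\ell_k\le2\epsilon\ell_k^2+\epsilon^{-1}A_\epsilon^24^{-k}.$$
Since $\sum_{k<n}\ell_k^2\lesssim\Lambda_n$ and $\epsilon$ is arbitrary, $\sum_{k<n}\gamma_k\ell_k=o(\Lambda_n)$. This is the required contradiction. Therefore $\Lambda_\infty<\infty$, and the trajectory converges in norm.

Finally, if $K$ is injective, a bounded trajectory converges weakly to the unique minimizer, by Proposition 2.1 and the weak lower semicontinuity of $f$. ∎

## 7. Proof of Theorem 2.4

There are an orthonormal sequence $(g_n)$ and numbers $d_1\ge d_2\ge\dots>0$ such that
$$\sum_n\frac{d_n}n=\infty,\qquad\sum_nd_n^2\langle x,g_n\rangle^2\le\|Cx\|^2\quad(x\in H).\tag{7.1}$$
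If $C$ is compact, use its singular value decomposition. Otherwise, the spectral subspace of $C^*C$ for $[d^2,\infty)$ is infinite-dimensional for some $d>0$; take the $g_n$ in this subspace and $d_n=d$.

For every $m$ we have $\sum_nd_{m+n}/n=\infty$. We can therefore split the indices $2,3,\dots$ into consecutive blocks $\{m_k+1,\dots,m_k+N_k\}$ with
$$\frac1\pi\sum_{n=1}^{N_k}\frac{d_{m_k+n}}n-d_1\ge k.\tag{7.2}$$
Let $H_k$ be the span of the corresponding vectors $g_n$. Choose an orthonormal basis $e_1,\dots,e_{N_k}$ of $H_k$ for which the right singular vectors $v_n$ of Section 3 are $g_{m_k+n}$. This is possible because $(v_n)$ is obtained from $(e_i)$ by a fixed orthogonal matrix. On $H_k$ define
$$We_i=(2N_k)^{-i}e_i,\qquad D=\sum_{n=1}^{N_k}d_{m_k+n}\,u_n\otimes v_n.$$
Let $W$ and $D$ vanish on the orthogonal complement of all the $H_k$. Then $\|Dx\|\le\|Cx\|$ by (7.1), and $u=g_1$ satisfies $Wu=Du=0$.

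Put $f(x)=\frac12\|W^{1/2}x\|^2$ and
$$M(x)=I-\epsilon\big(u\otimes\Pi(Dx)+\Pi(Dx)\otimes u\big).$$
For small $\epsilon>0$, this $C^\infty$ mapping belongs to $\mathcal M_\kappa$ and satisfies (2.2). If $d_1\|z\|\le1$, direct substitution shows that the trajectory of $(z,M)$ is
$$x(t)=\exp(-tW)z+\epsilon\,q_t(z)\,u,\qquad q_t(z)=\int_0^t\langle D\exp(-sW)z,\ W\exp(-sW)z\rangle\,ds.$$

Each $q_t$ is a bounded quadratic form. By Proposition 3.2 and (7.2), their norms are not bounded as $t\to\infty$. By polarization and the uniform boundedness principle, there is $z_0$ with $\sup_t|q_t(z_0)|=\infty$. Every sufficiently small nonzero multiple of $z_0$ then has an unbounded trajectory. Since $0\in S$, Theorem 2.4 is proved. ∎

## References

1. S. Aizicovici, S. Reich and A. J. Zaslavski, *Most continuous descent methods converge*, Arch. Math. (Basel) **85** (2005), 268–277.
2. S. Aizicovici, S. Reich and A. J. Zaslavski, *A generic convergence theorem for continuous descent methods in Banach spaces*, Preprint ESI 1772, Vienna, 2006.
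3. S. Aizicovici, S. Reich and A. J. Zaslavski, *Minimizing convex functions by continuous descent methods*, Electron. J. Differential Equations **2010** (2010), No. 19, 1–7.
4. J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.
5. H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.
6. J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.
7. R. W. Brockett, *Asymptotic stability and feedback stabilization*, in: Differential Geometric Control Theory, Birkhäuser, Boston, 1983, 181–191.
8. R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.
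9. P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal. **78** (2013), 17–31.
10. R. Gárciga Otero, A. N. Iusem and B. F. Svaiter, *On the need for hybrid steps in hybrid proximal point methods*, Oper. Res. Lett. **29** (2001), 217–220.
11. I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., Providence, RI, 1970.
12. J. W. Neuberger, *Sobolev Gradients and Differential Equations*, Lecture Notes in Math. **1670**, Springer, Berlin, 1997.
13. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing **52** (1994), 245–255.
14. S. Salzo, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim. **27** (2017), 2153–2181.
15. L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
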